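\documentclass[onecolumn,draftclsnofoot,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xt}{\boldsymbol{\tilde{x}}}
\newcommand{\zt}{\boldsymbol{\tilde{z}}}

\begin{document}
\title{Unlabelled Sensing with Priors: A Short Proof of the Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a vector from noisy Gaussian measurements of which a few are shuffled and a few are known to be in place. Sresth, Rajwade and Mulleti gave a bound on the $\ell_2$ error of an $\ell_1$-regularized estimator for this problem. We give a short proof of their bound. We minimize the cost while allowing at most $k$ false outliers, where $k$ bounds the number of shuffled measurements, and one inequality shows that this allowance is not used up. The estimate therefore solves a well-conditioned linear system of size at most $2k$. No cone condition, restricted eigenvalue or Gaussian width is needed. The proof also gives explicit constants and uniqueness of the estimate.
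\end{abstract}

\section{Introduction}
Least squares recovers a vector from noisy linear measurements as long as we know which row of the sensing matrix produced each of them. In unlabelled sensing, this information is partly or wholly missing. Unnikrishnan et al.~\cite{uhv} determined how many noiseless measurements then identify the vector, and Pananjady et al.~\cite{pwc} studied how much noise permutation recovery can tolerate. When few measurements are displaced, they can be handled as outliers, and Slawski and Ben-David~\cite{sbd} bounded the error of the resulting $\ell_1$-regularized estimator. Sresth, Rajwade and Mulleti~\cite{srm} extended the bound to the case where some correspondences are known.

The difficult step in these works is to control the estimated outlier vector, which solves a Lasso problem. In \cite{srm}, this step is quoted from \cite{sbd}. There, following the usual Lasso analysis \cite{brt}, the error is confined to a cone, and a restricted eigenvalue bound on the cone is obtained from its Gaussian width and Gordon's escape theorem. One can instead start from eigenvalue bounds for sparse vectors and transfer them to the cone, by splitting into sorted blocks \cite{brt} or by random sparsification \cite{oliveira}. The Lasso analyses of Foucart~\cite{foucart}, McRae~\cite{mcrae} and R.~Y.~Zhang~\cite{ryzhang} also have to control a possibly dense error. Closest to our approach is that of C.-H.~Zhang and Huang~\cite{zh}, who first bound the size of the support, by an argument along the regularization path, and then deduce the error. Can the support be bounded directly?

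In this paper, we do so with a single inequality, \eqref{eq:key} below. We use a primal--dual witness \cite{wainwright}: the problem is solved on a small support, and the optimality conditions are checked elsewhere. Rather than the true support, we take the \emph{best} support with at most $k$ extra indices. The check then reduces to counting, and no incoherence condition or transfer to dense vectors is required. The only quoted results are two classical Gaussian tail bounds, which \cite{srm} already needs for the term that describes unshuffled data.

Several ingredients are borrowed. Projecting out the unknown vector, and bounding sparse eigenvalues by a union bound, go back to Cand\`es and Tao~\cite{ct}; see \cite{cr} for the noisy case. The Lasso with a sparsity cap is studied in \cite{ryzhang}, and the principle that an inactive cap certifies global optimality is familiar from active-set and low-rank methods \cite{journee}. Conclusions like that of our Lemma~\ref{lem:witness} are known, with other constants \cite{zh,brt,mcrae}. Our contribution is its short proof, which we have not seen elsewhere.

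Section~II fixes the model and the estimator, Section~III states and discusses the bound, and Section~IV concludes. The complete proof is in the Appendix.

\section{Problem Formulation}
The unknown $\bs{x}_0\in\R^d$ is observed through
\begin{equation}\label{eq:model}
\bs{y}_1=\bs{A}_1\bs{x}_0+\bs{\epsilon}_1\in\R^m,\qquad
\bs{y}_2=\bs{P}_2\bs{A}_2\bs{x}_0+\bs{\epsilon}_2\in\R^p,
\end{equation}
where $\bs{P}_2$ is an unknown permutation matrix. Stacking the two blocks gives $\bs{y}$, $\bs{A}$ and $\bs{\epsilon}$, each with $N=m+p$ rows. The assumptions of \cite{srm} are these.
\begin{enumerate}
\item[(A1)] $\bs{A}$ is standard Gaussian, that is, its entries are i.i.d.\ $\mathcal{N}(0,1)$.
\item[(A2)] $\bs{\epsilon}\sim\mathcal{N}(\bs{0},\sigma^2\bs{I})$ is independent of $\bs{A}$, with $\sigma>0$.
\item[(A3)] The number of known correspondences is $m<d$.
\item[(A4)] $p>d$, and $\bs{P}_2$ moves at most $k$ indices.
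\end{enumerate}
For $M\ge0$, the estimator minimizes
\begin{equation}\label{eq:scaled}
\frac1p\|\bs{y}_1-\bs{A}_1\bs{x}\|_2^2+\frac1p\|\bs{y}_2-\bs{A}_2\bs{x}-\sqrt{p}\,\bs{e}\|_2^2+\lambda\|\bs{e}\|_1,
\qquad \lambda=4(1+M)\sigma\sqrt{\frac{2\log p}{p}},
\end{equation}
over $\bs{x}\in\R^d$ and $\bs{e}\in\R^p$. This is the scaling in which that value of $\lambda$ is used in the Appendix and Lemma~4 of \cite{srm}, and in \cite[Theorem~2]{sbd}. The main text of \cite{srm} also writes $\lambda$ for the weight in the unscaled cost, which its Appendix calls $\lambda_1=\sqrt{p}\,\lambda$. We follow the Appendix.

For an index set $T$, let $\R^T$ be the space of vectors in $\R^N$ supported in $T$. Subscripts $T$ and $TT$ denote subvectors and principal submatrices. Let $J=\{m+1,\dots,N\}$, and let $S\subseteq J$ be the set of displaced measurements. Then
\[
\bs{y}=\bs{A}\bs{x}_0+\bs{z}_0+\bs{\epsilon},\qquad \bs{z}_0\in\R^S,\qquad |S|\le k.
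\]
We multiply \eqref{eq:scaled} by $p$ and write $\bs{z}$ for $\sqrt{p}\,\bs{e}$ preceded by $m$ zeros. The estimator becomes
\begin{equation}\label{eq:opt}
(\xt,\zt)\in\operatorname*{arg\,min}_{\bs{x}\in\R^d,\ \bs{z}\in\R^J}\ \|\bs{y}-\bs{A}\bs{x}-\bs{z}\|_2^2+4\tau\|\bs{z}\|_1,
\qquad \tau=(1+M)\sigma\sqrt{2\log p}.
\end{equation}

\section{Theoretical Guarantee}
We take $c_1=1/40000$ and $c_2=1/20000$, with no attempt at optimization.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4). Let $M\ge0$, and let $\alpha>0$ satisfy $\Delta:=\sqrt{N}-\sqrt{d}-\alpha\log p>0$. Suppose that $k\le p/2$ and $k\log(p/k)\le c_1(N-d)$, the left side being $0$ for $k=0$. Then, with probability at least
\[
1-2e^{-c_2(N-d)}-2p^{-M^2}-e^{-\alpha^2\log^2(p)/2}-e^{-\alpha\log p},
\]
problem \eqref{eq:opt} has a unique solution, and
\begin{align}
\|\xt-\bs{x}_0\|_2
&\le\sigma\frac{\sqrt{d+2\sqrt{d\alpha\log p}+2\alpha\log p}}{\Delta}
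+\frac{8(1+M)\sigma}{\Delta}\,\frac{N}{N-d}\sqrt{k\log p}\label{eq:sharp}\\
&\le\sigma\frac{\sqrt{d+2\sqrt{d\alpha\log p}+2\alpha\log p}}{\Delta}
+48(1+M)\sigma\frac{\sqrt p+\sqrt d+\log p}{\Delta^2}\,\frac{p}{p-d}\sqrt{k\log p}.\label{eq:bound}
\end{align}
\end{theorem}

Three comments relate this statement to \cite[Theorem~1]{srm}. None of them is used in the proof.
\begin{enumerate}
\item Inequality \eqref{eq:bound} is the bound of \cite{srm}, with its unspecified constant $\varepsilon$ equal to $1$. The sparsity condition and the probability there have $p-d$ in place of $N-d$. Since $N\ge p$, our condition is no more demanding and our probability is no smaller.

\item The restriction $k\le p/2$ is implicit in \cite{srm}, which concerns sparse permutations. If $k>p/2$, then $k\log(p/k)\ge(p-k)/2$, so the condition $k\log(p/k)\le c_1(p-d)$ forces $k\ge(1-2c_1)p$. Thus only the range of almost total shuffling is excluded, and there the claim is false for all absolute constants.

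To see this, take $m=0$, $d=M=\alpha=1$, $p$ large and odd, and let $\bs{P}_2$ consist of $(p-1)/2$ disjoint swaps. Then $k=p-1$ satisfies $k\log(p/k)\le1$. Write $\bs{a}$ for the only column of $\bs{A}$. Comparing the optimum in \eqref{eq:opt} with $(0,\bs{y})$, and using $u^2\ge4\tau|u|-4\tau^2$, gives $\|\bs{y}-\bs{a}\tilde{x}\|_1\le\|\bs{y}\|_1+p\tau$. Suppose that \eqref{eq:bound} held with probability at least $1/2$ for every $x_0$. Dividing by $x_0\to\infty$, we would get $\|\bs{P}_2\bs{a}-\bs{a}\|_1\le\|\bs{a}\|_1$ with probability at least $1/2$. But the ratio of these norms tends to $\sqrt2$ by the law of large numbers.

\item The argument in \cite{srm} first estimates the outliers from $\bs{y}_2$ alone and then fits $\bs{x}$ to all the corrected data. For $m>0$, this need not give the joint minimizer, which is what Theorem~\ref{thm:main} treats. Our proof covers the two-step estimator as well: apply Lemmas~\ref{lem:proj} and~\ref{lem:witness} to the second block alone and leave \eqref{eq:last} unchanged. This gives \eqref{eq:bound}, with $p-d$ in place of $N-d$ in the condition and the probability.
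\end{enumerate}

\section{Conclusion}
The error bound for unlabelled sensing with known correspondences follows from the optimality conditions on one set of at most $2k$ measurements. Choosing that set to minimize the cost removes the need to analyze dense error vectors. The same argument shows that known correspondences enlarge the guaranteed range of $k$, since $N-d$ replaces $p-d$.

\section*{Appendix}
We first derive the theorem from three lemmas, which follow the proof.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Almost surely $\bs{A}$ has rank $d$. Let $\bs{A}^\dagger$ be its pseudo-inverse, and let $\bs{Q}=\bs{I}-\bs{A}\bs{A}^\dagger$ be the projection onto the orthogonal complement of its range. For fixed $\bs{z}$, the unique best $\bs{x}$ in \eqref{eq:opt} is $\bs{A}^\dagger(\bs{y}-\bs{z})$. What remains is to minimize
\begin{equation}\label{eq:F}
F(\bs{z})=\|\bs{Q}(\bs{y}-\bs{z})\|_2^2+4\tau\|\bs{z}\|_1
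\end{equation}
over $\R^J$. Since $\xt-\bs{x}_0=\bs{A}^\dagger(\bs{\epsilon}+\bs{z}_0-\zt)$ and $\bs{A}^\dagger\bs{Q}=\bs{0}$,
\begin{equation}\label{eq:last}
\|\xt-\bs{x}_0\|_2\le\frac{\|(\bs{I}-\bs{Q})\bs{\epsilon}\|_2+\|\zt-\bs{z}_0\|_2}{\sigma_{\min}(\bs{A})}.
\end{equation}

Put $t=\alpha\log p$. Given $\bs{A}$, the variable $\|(\bs{I}-\bs{Q})\bs{\epsilon}\|_2^2/\sigma^2$ is $\chi^2_d$. By Lemma~\ref{lem:tails}, except with probability $e^{-t^2/2}+e^{-t}$,
\[
\sigma_{\min}(\bs{A})\ge\Delta\qquad\text{and}\qquad\|(\bs{I}-\bs{Q})\bs{\epsilon}\|_2\le\sigma\sqrt{d+2\sqrt{dt}+2t}.
\]
Given $\bs{A}$, each entry of $\bs{w}:=\bs{Q}(\bs{y}-\bs{z}_0)=\bs{Q}\bs{\epsilon}$ is a centered Gaussian of variance at most $\sigma^2$. Hence $|w_i|\le\tau$ for all $i\in J$, except with probability $2pe^{-\tau^2/(2\sigma^2)}\le2p^{-M^2}$. By Lemma~\ref{lem:proj}, condition \eqref{eq:eig} holds with $\rho=(N-d)/N$, except with probability $2e^{-c_2(N-d)}$. On these events, Lemma~\ref{lem:witness} shows that $\zt$ is unique and that
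\[
\|\zt-\bs{z}_0\|_2\le\frac{4\tau\sqrt{2k}}{\rho}=8(1+M)\sigma\frac{N}{N-d}\sqrt{k\log p}.
\]
Substituting in \eqref{eq:last} gives \eqref{eq:sharp}. Finally, $N/(N-d)\le p/(p-d)$, and $\Delta\le\sqrt{m+p}-\sqrt d\le\sqrt p$ because $m<d$. This gives \eqref{eq:bound}.
\end{proof}

\begin{lemma}[Classical tail bounds]\label{lem:tails}
Let $t>0$.
\begin{enumerate}
\item[(a)] \cite[Theorem~II.13]{ds} For a standard Gaussian $n\times s$ matrix $\bs{G}$ with $s\le n$, each of the events $\sigma_{\min}(\bs{G})<\sqrt n-\sqrt s-t$ and $\sigma_{\max}(\bs{G})>\sqrt n+\sqrt s+t$ has probability at most $e^{-t^2/2}$.
\item[(b)] \cite[Lemma~1]{lm} $\mathbb{P}(\chi^2_d>d+2\sqrt{dt}+2t)\le e^{-t}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:proj}
Let $\bs{Q}=\bs{I}-\bs{A}\bs{A}^\dagger$, $n=N-d$ and $\rho=n/N$. If $k\le p/2$ and $k\log(p/k)\le c_1n$, then with probability at least $1-2e^{-c_2n}$,
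\begin{equation}\label{eq:eig}
\text{the eigenvalues of $\bs{Q}_{TT}$ lie in }\left[\tfrac56\rho,\tfrac65\rho\right]\text{ for all $T\subseteq J$ with $|T|\le2k$.}
\end{equation}
\end{lemma}

\begin{proof}
We may assume $k\ge1$ and consider only $|T|=2k$, since principal submatrices inherit the bounds. Fix such a $T$. Let $\bs{G}$ be an independent standard Gaussian $N\times2k$ matrix, and let $\bs{G}_1$ be its first $n$ rows. The matrix $\bs{V}=\bs{G}(\bs{G}^\top\bs{G})^{-1/2}$ has orthonormal columns. The law of $\bs{Q}$ is rotation invariant, so $\bs{Q}_{TT}$ has the law of $\bs{V}^\top\bs{Q}\bs{V}$. The law of $\bs{V}$ is also rotation invariant, so in this product we may replace $\bs{Q}$ by the projection onto the first $n$ coordinates. The eigenvalues are then values of $\|\bs{G}_1\bs{u}\|_2^2/\|\bs{G}\bs{u}\|_2^2$.

The hypotheses give $2k\le2c_1n/\log2\le n/2500$. Apply Lemma~\ref{lem:tails}(a) with $t=\sqrt n/50$. Except with probability $4e^{-n/5000}$, all singular values of $\bs{G}_1/\sqrt n$ and $\bs{G}/\sqrt N$ lie in $[24/25,26/25]$. The ratio above is then within a factor $(26/24)^2<6/5$ of $\rho$. The number of sets $T$ is
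\[
\binom{p}{2k}\le\Big(\frac{ep}{2k}\Big)^{2k}\le\Big(\frac pk\Big)^{4k}\le e^{n/10000}.
\]
So \eqref{eq:eig} fails with probability at most $\min\{1,4e^{-n/10000}\}\le2e^{-n/20000}$.
\end{proof}

\begin{lemma}\label{lem:witness}
Let $\bs{Q}$ be any orthogonal projection satisfying \eqref{eq:eig} for some $\rho>0$. Let $\bs{z}_0\in\R^S$, where $S\subseteq J$ and $|S|\le k$. Suppose that $\tau>0$ and that $\bs{w}=\bs{Q}(\bs{y}-\bs{z}_0)$ satisfies $|w_i|\le\tau$ for all $i\in J$. Then the function $F$ in \eqref{eq:F} has a unique minimizer $\zt$ over $\R^J$, and $\|\zt-\bs{z}_0\|_2\le4\tau\sqrt{2k}/\rho$.
\end{lemma}

\begin{proof}
Let $\bs{z}$ minimize $F$ among the vectors of $\R^J$ with at most $k$ nonzero entries outside $S$. It exists because this set is closed and $F$ is continuous and coercive. Put
\[
\bs{v}=\bs{z}-\bs{z}_0,\qquad\bs{r}=\bs{Q}(\bs{y}-\bs{z})=\bs{w}-\bs{Q}\bs{v}.
\]
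Start with $T=S\cup\operatorname{supp}(\bs{z})$, and add indices $i\in J$ with $|r_i|\ge2\tau$ until $|T\setminus S|=k$ or none is left. Every vector of $\R^T$ was a candidate, so $\bs{z}$ minimizes $F$ over $\R^T$. The optimality conditions are
\begin{equation}\label{eq:kkt}
|r_i|\le2\tau\quad\text{and}\quad r_iz_i=2\tau|z_i|\qquad(i\in T).
\end{equation}
Therefore $\bs{b}:=\bs{Q}_{TT}\bs{v}_T=(\bs{w}-\bs{r})_T$ satisfies $\|\bs{b}\|_2\le3\tau\sqrt{2k}$.

Let $i\in T\setminus S$. By the choice of $T$ and \eqref{eq:kkt}, $|r_i|=2\tau$, so $|b_i|\ge\tau$. Also $v_i=z_i$, so $b_iv_i=w_iz_i-2\tau|z_i|\le0$. Hence $|\rho v_i-b_i|\ge\tau$. With \eqref{eq:eig}, this yields
\begin{equation}\label{eq:key}
\tau\sqrt{|T\setminus S|}\ \le\ \|\rho\bs{v}_T-\bs{b}\|_2\ =\ \|(\rho\bs{Q}_{TT}^{-1}-\bs{I})\bs{b}\|_2\ \le\ \tfrac15\|\bs{b}\|_2\ \le\ \tfrac35\tau\sqrt{2k}.
\end{equation}
In particular, $\rho\|\bs{v}\|_2\le\frac65\|\bs{b}\|_2\le4\tau\sqrt{2k}$, which is the required bound for $\bs{z}$.

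It remains to identify $\bs{z}$ with $\zt$. If $k\ge1$, then \eqref{eq:key} gives $|T\setminus S|\le\frac{18}{25}k<k$. So the construction of $T$ stopped because no index was left, that is, $|r_i|<2\tau$ on $J\setminus T$. The same holds for $k=0$, where $\bs{r}=\bs{w}$. For any $\bs{z}'\in\R^J$, expanding the square and using $\bs{Q}\bs{r}=\bs{r}$ and \eqref{eq:kkt} gives
\[
F(\bs{z}')-F(\bs{z})=\|\bs{Q}(\bs{z}'-\bs{z})\|_2^2+2\sum_{i\in J}\big(2\tau|z_i'|-r_iz_i'\big).
\]
Every term on the right is nonnegative. If all of them vanish, then $\bs{z}'\in\R^T$ and $\bs{Q}(\bs{z}'-\bs{z})=\bs{0}$, so $\bs{z}'=\bs{z}$ by \eqref{eq:eig}. Thus $\bs{z}$ is the unique minimizer over $\R^J$.
\end{proof}

\end{document}
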